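\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{procedure}{Procedure}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\WW}{\mathbb W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\wt}{\mathbin{\widetilde\otimes}}

\begin{document}
\title{Testing Separability of Functional Time Series\\ at All Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
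\maketitle

\begin{abstract}
We determine how small a departure from separability can be detected when all
autocovariances of a panel of functional time series are examined together. The
departure is measured by the sum, over lags, of the squared Hilbert--Schmidt
distances to the separable operators. With $N$ observations and $H$ relevant
lags, the minimax detection boundary has order $H^{3/4}/N$, rather than the
classical $H^{1/2}/N$. This holds for every rate of $L^4$--$m$--approximability,
which determines $H$, and the constants do not depend on the size of the panel.
If each autocovariance may be a sum of $r$ separable terms, the exponent becomes
$(2r+1)/(2r+2)$. In contrast, the stronger hypothesis that one factor is common
to all lags has the classical exponent $1/2$. The boundaries are attained by
explicit tests, and the lower bounds hold already for Gaussian moving averages.
\end{abstract}

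\section{Introduction}\label{s:i}
Suppose that in each period $n$ we record $S$ curves,
\[
X_n(t)=[X_{n1}(t),\dots,X_{nS}(t)]^T,\qquad t\in[0,1],\quad 1\le n\le N,
\]
and that the sequence $\{X_n\}$ is stationary. Its autocovariance at lag $h$ is
called \emph{separable} if
\begin{equation}\label{e:sep}
\Cov(X_{ns}(t),X_{n+h,s'}(t'))=c_1^{(h)}(s,s')\,c_2^{(h)}(t,t').
\end{equation}
Constantinou, Kokoszka and Reimherr (2018) gave a test of \eqref{e:sep} for one
lag chosen in advance. A time series model, however, involves every lag.
Consider, for example, a first order autoregression whose coefficient is a
tensor product, as in Chen, Xiao and Yang (2021), and whose marginal covariance
is separable. It satisfies \eqref{e:sep} for all $h$, and in general both
factors change with $h$. We ask how well \eqref{e:sep} can be tested at all lags
simultaneously.

Separability of a single covariance operator is tested by Aston \emph{et al.}
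(2017), Constantinou \emph{et al.} (2017), Bagchi and Dette (2020) and, in high
dimensions, Masak \emph{et al.} (2026). Dette \emph{et al.} (2022, 2025) allow
serial dependence, and the first of these papers provides inference for the
distance to the best separable approximation. Bai \emph{et al.} (2026) study
this distance for a scalar random field on a grid of lags, under a lower bound
on the covariances at those lags. Many lags are combined in functional
portmanteau tests, e.g.\ Kokoszka \emph{et al.} (2017) and Bai \emph{et al.}
(2025), but there the null hypothesis says that the autocovariances vanish. We
know of no test of \eqref{e:sep} at an unbounded number of lags, and of no lower
bound for this problem.

The difficulty is that autocovariances tend to zero, and zero is a singular
point of the set of separable operators. The statistic of Constantinou
\emph{et al.} (2018) involves division by the trace of the sample
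autocovariance, and it is analyzed by linearization. This is not possible at
lags where the autocovariance is no larger than its sampling error. For a single
matrix, singular points of a rank hypothesis are known to change limit
distributions, see Chen and Fang (2019). We show that with many lags they change
the rate of detection.

Let $\Delta^2$ be the sum of the squared distances from separability. If $H$
lags are relevant, the classical theory of signal detection (Ingster and
Suslina, 2003) suggests that $\Delta^2$ of order $H^{1/2}/N$ is detectable. The
correct order turns out to be $H^{3/4}/N$. When the dependence coefficients
decay like $k^{-\beta}$, $\beta>1$, the smallest detectable $\Delta$ is
therefore of order
\[
N^{-4\beta/(8\beta+3)}.
\]
The classical rate $N^{-2\beta/(4\beta+1)}$ returns if one of the factors in
\eqref{e:sep} is required to be the same at all lags. We also find the rate for
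sums of $r$ separable terms, the model of Masak \emph{et al.} (2023), for every
$r$.

The closest earlier work we know concerns contingency tables. Canonne
\emph{et al.} (2018) test conditional independence, that is, whether many tables
all have rank one. They use a weighted sum of unbiased estimators of quartic
polynomials, and obtain a lower bound by matching three moments. We borrow both
ideas. The same pair of ideas yields the exponent $\beta/(2\beta+1-1/p)$ for
estimating the $L_p$ norm of a regression function when $p$ is even (Lepski
\emph{et al.}, 1999), and our exponents coincide with these at $p=2r+2$. Other
composite hypotheses with slow separation rates are found in Blanchard
\emph{et al.} (2018). These papers assume independent sampling or Gaussian white
noise. Here all lags are estimated from one dependent series with only four
moments, the operators are infinite dimensional, and the least favorable
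sequences must be autocovariances that satisfy the null hypothesis exactly at
every lag.

Section~\ref{s:a} introduces the dependence classes and the hypotheses.
Section~\ref{s:d} constructs the test and states the results, and
Section~\ref{s:imp} explains how to compute it. Section~\ref{s:lf} describes the
panels behind the lower bound. The proofs are in the Supporting Information.

\section{Assumptions and problem formulation}\label{s:a}
The $X_n$ take values in $\HH=\R^S\otimes L^2([0,1])$. Products of Hilbert spaces
carry the Hilbert tensor norm, so $\|\cdot\|$ applied to an operator is the
Hilbert--Schmidt norm. We write $\nu_p(X)=(\E\|X\|^p)^{1/p}$. Suppose that
$X_n=f(u_n,u_{n-1},\dots)$, where $f$ is measurable and the $u_n$ are iid. Given
an independent copy $\{u_n^\star\}$ of $\{u_n\}$, let
\[
X_n^{[k]}=f(u_n,\dots,u_{n-k+1},u^\star_{n-k},u^\star_{n-k-1},\dots),\qquad k\ge0,
\]
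be the version of $X_n$ that keeps only the $k$ most recent innovations.

\begin{definition}\label{d:class}
An \emph{envelope} is a nonincreasing sequence $\psi(k)\ge0$, $k\ge0$, with
$\psi(1)>0$ and $\Psi:=\sum_k\psi(k)<\infty$. The class $\cP(\psi)$ consists of
the laws of all sequences of the above form for which $\nu_4(X_0)<\infty$ and
\[
\nu_4(X_0-X_0^{[k]})\le\psi(k),\qquad k\ge0 .
\]
\end{definition}

The union of these classes is the set of $L^4$--$m$--approximable sequences of
H\"ormann and Kokoszka (2010), which is the setting of Constantinou
\emph{et al.} (2018). Monotonicity of $\psi$ is no restriction. Indeed, two
versions of $X_0$ that share their $k$ most recent innovations are at $\nu_4$
distance at most $2\nu_4(X_0-X_0^{[k]})$, as comparison with a third version
shows. Hence $\sup_{j\ge k}\nu_4(X_0-X_0^{[j]})\le2\nu_4(X_0-X_0^{[k]})$. The
mean of $X_n$ is unknown and unrestricted.

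Let $C^{(h)}=\E[(X_0-\E X_0)\otimes(X_h-\E X_0)]$. Grouping the arguments of its
kernel as $(s,s')$ and $(t,t')$, we regard it as an element of $\VV\otimes\WW$,
where $\VV=\R^{S\times S}$ and $\WW=L^2([0,1]^2)$. This is the rearrangement of
Van Loan and Pitsianis (1993). Every $C\in\VV\otimes\WW$ has a singular value
decomposition
\[
C=\sum_i\sigma_i\,A_i\wt B_i,\qquad \sigma_1\ge\sigma_2\ge\dots\ge0,
\]
where $\{A_i\}$ and $\{B_i\}$ are orthonormal and $A\wt B$ has kernel
$A(s,s')B(t,t')$. The number of nonzero $\sigma_i$ is the \emph{separation rank}.
The distance from $C$ to the operators of separation rank at most $r$ is
$d_r(C)=(\sum_{i>r}\sigma_i^2)^{1/2}$. In particular, $d_0(C)=\|C\|$.

Fix $r\ge1$, and let $L\in\{2,3,\dots,\infty\}$ be the number of lags under test.
It may depend on $N$. We test
\begin{equation}\label{e:H0}
H_0:\ \Delta_{r,L}=0,\qquad\text{where}\quad
\Delta_{r,L}^2=\sum_{0\le h<L}d_r^2(C^{(h)}).
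\end{equation}
Separability at all lags is the case $r=1$, $L=\infty$. For $r\ge S^2$, the
hypothesis is always true.

For $\gamma\in[1/2,1)$, define
\begin{equation}\label{e:rate}
H_N=\min\{k\ge1:\ N\psi(k)^2\le k^\gamma\},\qquad
\rho_N^2=\frac{\min(L,H_N)^\gamma}{N}.
\end{equation}
Since $(k+1)\psi(k)\le\Psi$, we have
\begin{equation}\label{e:HN}
H_N\le1+(N\Psi^2)^{2/5}.
\end{equation}
Except in Theorem~\ref{t:common}, we take
\[
m=r+1,\qquad \gamma=1-\frac1{2m}=\frac{2r+1}{2r+2}.
\]

\section{Derivation of the test and its optimality}\label{s:d}
The function $d_r^2$ is not smooth at zero, so we replace it by a polynomial with
the same zeros. Let $\Pi_\VV$ and $\Pi_\WW$ be the orthogonal projections of
$\VV^{\otimes k}$ and $\WW^{\otimes k}$ onto the antisymmetric tensors, and put
\[
D(C_1,\dots,C_k)=(\Pi_\VV\otimes\Pi_\WW)(C_1\otimes\dots\otimes C_k).
\]
This map is multilinear, and
\begin{equation}\label{e:ek}
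\|D(\underbrace{C,\dots,C}_{k})\|^2
=e_k(C):=\sum_{i_1<\dots<i_k}\sigma_{i_1}^2\cdots\sigma_{i_k}^2 .
\end{equation}
Thus $e_m(C)=0$ if and only if $d_r(C)=0$. Moreover, $2m$ independent unbiased
estimators of $C$ yield an unbiased estimator of $e_m(C)$, however small $C$ is.
Its variability depends strongly on the leading singular values of $C$. To
equalize the lags, we divide by an estimate of
\[
q(C)=\prod_{j=0}^{r-1}\{1+d_j^2(C)\}.
\]

Let $\ell=\lfloor N/(12m)\rfloor$ and $n_b=3\ell(b-1)$, and let $\bar X$ be the
sample mean. For $1\le b\le4m$ and $0\le h\le\ell$, set
\begin{equation}\label{e:Y}
Y_{bh}=\frac1{\sqrt\ell}\sum_{i=n_b+\ell+1}^{n_b+2\ell}
(X_i-\bar X)\otimes(X_{i+h}-\bar X).
\end{equation}
The test statistic based on $H$ lags is
\begin{equation}\label{e:T}
\widehat T_H=\sum_{h=0}^{H-1}
\frac{\big\langle D(Y_{1h},\dots,Y_{mh}),\,D(Y_{m+1,h},\dots,Y_{2m,h})\big\rangle}
{\max_{2m<b\le4m}q(Y_{bh})}.
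\end{equation}
The maximum guards against a denominator that is accidentally small at one of
the many lags. It allows us to work with four moments of $X_n$ for every $r$.

\begin{theorem}\label{t:up}
Let $\alpha\in(0,1)$ and $H=\min(L,H_N)$. There are constants $z,c^*,N_0$,
depending only on $r,\Psi,\alpha$, such that for all $N\ge N_0$, all $S$ and $L$,
and all $P\in\cP(\psi)$,
\begin{align*}
P(\widehat T_H>z\sqrt H)&\le\alpha &&\text{if }\ \Delta_{r,L}=0,\\
P(\widehat T_H>z\sqrt H)&\ge1-\alpha &&\text{if }\ \Delta_{r,L}\ge c^*\rho_N .
\end{align*}
\end{theorem}

No lower bound on the trace, the norm or a singular value gap of any $C^{(h)}$ is
assumed. The next theorem shows that no test improves on the order $\rho_N$.

\begin{theorem}\label{t:low}
Let $\alpha\in(0,1)$ and $1\le r<S^2$. There are constants $c_*>0$ and $N_0$,
depending only on $r,\psi,\alpha$, with the following property. For all
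$N\ge N_0$, all $L$ and every test $\varphi=\varphi(X_1,\dots,X_N)\in[0,1]$,
there are Gaussian laws $P_0,P_1\in\cP(\psi)$ such that
\[
\Delta_{r,\infty}(P_0)=0,\qquad \Delta_{r,L}(P_1)\ge c_*\rho_N,\qquad
\E_{P_1}\varphi\le\E_{P_0}\varphi+\alpha .
\]
\end{theorem}

Together, the theorems say that $\rho_N$ is the minimax separation rate for
\eqref{e:H0}.

\begin{remark}\label{r:weak}
For $r=1$, the proof of Theorem~\ref{t:up} gives power $1-\alpha$ as soon as
\[
\sum_{h<H}d_1^2(C^{(h)})\min\{1,N\|C^{(h)}\|^2\}
\]
exceeds a large multiple of $\sqrt H/N$. Departures at lags with
$\|C^{(h)}\|\ge N^{-1/2}$ are thus detected at the classical rate. If instead
each of the $H$ lags has two singular values equal to $xN^{-1/2}$, with $x<1$,
the sum has order $Hx^4/N$. This equals $\sqrt H/N$ when $Hx^2/N=H^{3/4}/N$,
which explains the exponent.
\end{remark}

The choice of $H$ and $z$ in Theorem~\ref{t:up} requires $\psi$. This can be
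avoided at a logarithmic cost.

\begin{corollary}\label{c:ad}
Reject $H_0$ if $\widehat T_H>\sqrt H\log N$ for some $H$ of the form
$\min(L,2^j)$ with $1\le2^j\le\sqrt N$. For every envelope $\psi$, the size of
this test over $\cP(\psi)$ tends to zero. For every $\alpha\in(0,1)$, there are
$c^*,N_0$, depending only on $r,\Psi,\alpha$, such that its power is at least
$1-\alpha$ whenever $N\ge N_0$, $P\in\cP(\psi)$ and
$\Delta_{r,L}\ge c^*\rho_N\sqrt{\log N}$.
\end{corollary}

We finally consider the stronger hypothesis that the panel factor does not depend
on the lag. The distance from it is given by
\[
(\Delta_L^*)^2=\inf_{A,\,\{B_h\}}\ \sum_{0\le h<L}\|C^{(h)}-A\wt B_h\|^2 .
\]
Take $m=2$ in \eqref{e:Y}, stack the lags into
$\mathbf Y_b=H^{-1/4}(Y_{bh})_{h<H}\in\VV\otimes\WW^H$, and put
\[
\widehat T_H^*=\frac{\langle D(\mathbf Y_1,\mathbf Y_2),D(\mathbf Y_3,\mathbf Y_4)\rangle}
{1+|\langle\mathbf Y_5,\mathbf Y_6\rangle|}.
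\]

\begin{theorem}\label{t:common}
Let $S\ge2$ and take $\gamma=1/2$ in \eqref{e:rate}. Then Theorems~\ref{t:up} and
\ref{t:low} hold with $\Delta^*_L$ in place of $\Delta_{r,L}$, and with the
rejection region $\{\widehat T^*_H>z\}$. The same is true for the hypothesis of a
common temporal factor, with the lags stacked in $\VV^H\otimes\WW$.
\end{theorem}

Table~\ref{tb} evaluates the rates for polynomial and geometric envelopes.

\begin{table}[ht]\centering
\begin{tabular}{@{}lccc@{}}\toprule
Hypothesis, $L=\infty$ & $\gamma$ & $\psi(k)\asymp(1+k)^{-\beta}$ & $\psi(k)\asymp e^{-ak}$\\ \midrule
Common factor & $1/2$ & $N^{-2\beta/(4\beta+1)}$ & $N^{-1/2}(\log N)^{1/4}$\\
Separable at each lag & $3/4$ & $N^{-4\beta/(8\beta+3)}$ & $N^{-1/2}(\log N)^{3/8}$\\
Rank $\le r$ at each lag & $\frac{2r+1}{2r+2}$ & $N^{-\beta/(2\beta+\gamma)}$ & $N^{-1/2}(\log N)^{\gamma/2}$\\
\bottomrule
\end{tabular}
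\caption{Minimax separation rates $\rho_N$ for $\beta>1$, $a>0$ and $1\le r<S^2$.\label{tb}}
\end{table}

\section{Details of implementation}\label{s:imp}
The tensors in \eqref{e:T} never have to be formed. We describe the computation
for $r=1$. It uses only inner products of curves, and involves neither dimension
reduction nor a long--run covariance estimator.

\begin{procedure}\ \\
\noindent{\bf 1.} Subtract $\bar X$ from the observations. With
$\ell=\lfloor N/24\rfloor$, form the index sets
$I_b=\{n_b+\ell+1,\dots,n_b+2\ell\}$, $1\le b\le8$.

\smallskip\noindent{\bf 2.} For each lag $h$, compute the $S^2\times S^2$ matrices
\[
\mathsf G_{bb'}[(s_1,s_2),(s_3,s_4)]=\frac1\ell\sum_{i\in I_b}\sum_{j\in I_{b'}}
\langle X_{is_1},X_{js_3}\rangle\langle X_{i+h,s_2},X_{j+h,s_4}\rangle .
\]

\noindent{\bf 3.} The $h$th summand of \eqref{e:T} equals
\[
\frac{\tr\mathsf G_{13}\tr\mathsf G_{24}+\tr\mathsf G_{14}\tr\mathsf G_{23}
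-\tr(\mathsf G_{13}\mathsf G_{24})-\tr(\mathsf G_{14}\mathsf G_{23})}
{4\,(1+\max_{5\le b\le8}\tr\mathsf G_{bb})}.
\]

\noindent{\bf 4.} Compare the partial sums with the threshold of
Theorem~\ref{t:up} or of Corollary~\ref{c:ad}.
\end{procedure}

Step 3 follows by writing each projection as half the difference between the
identity and the exchange of the two factors. The thresholds come from
Chebyshev's inequality and are conservative. Our results concern rates. We do not
derive a limiting null distribution or study finite sample performance, and we do
not claim that the logarithm in Corollary~\ref{c:ad} is optimal.

\section{Least favorable panels}\label{s:lf}
For the lower bound, we need to prescribe many autocovariances freely. A moving
average that does so also creates autocovariances that are quadratic in its
coefficients. The following construction places these at other lags and confines
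them to one temporal direction, so that they are automatically separable.

Let $p\le S$ and $p^2\ge m$. Only the first $p$ members of the panel are nonzero.
Choose orthonormal functions $v_0,\dots,v_m$ and orthonormal $p\times p$ matrices
$F_1,\dots,F_m$. Let $U_{nj}$, $n\in\mathbb Z$, $0\le j\le m$, be iid $N(0,I_p)$.
Fix $K\ge1$ and $\tau>0$. The parameter $\theta=(\theta_h)_{K\le h<2K}$ is a
collection of $m\times m$ matrices with $\sum_h\|\theta_h\|^2\le1/2$. Put
\[
A_{hj}=\sum_{i=1}^m\theta_h(i,j)F_i,\qquad
B_\theta=\sum_{h=K}^{2K-1}\sum_{j=1}^mA_{hj}A_{hj}^T,
\]
so that $\tr B_\theta=\sum_h\|\theta_h\|^2$, and define
\begin{equation}\label{e:lf}
\begin{aligned}
V_n&=\sum_{h=K}^{2K-1}\sum_{j=1}^mA_{hj}U_{n-h,j}+(I_p-B_\theta)^{1/2}U_{n0},\\
X_n(t)&=\tau\Big\{V_nv_0(t)+\sum_{j=1}^mU_{nj}v_j(t)\Big\}.
\end{aligned}
\end{equation}
The vector $V_n$ has covariance $I_p$. It is independent of $U_{n+h,j}$ for
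$h\ge0$, $j\ge1$, and of $V_{n+h}$ for $h\ge K$. Consequently,
\begin{equation}\label{e:lfC}
\tau^{-2}C^{(h)}=
\begin{cases}
I_p\wt\sum_{j=0}^mv_j\otimes v_j,& h=0,\\[2pt]
\Cov(V_0,V_h)\wt(v_0\otimes v_0),& 0<h<K,\\[2pt]
\sum_{i,j=1}^m\theta_h(i,j)\,F_i^T\wt(v_j\otimes v_0),& K\le h<2K,\\[2pt]
0,& h\ge2K .
\end{cases}
\end{equation}
All lags outside $[K,2K)$ are separable, whatever $\theta$ is. Inside this range,
the nonzero singular values of $C^{(h)}$ are those of $\tau^2\theta_h$. In the
proof of Theorem~\ref{t:low}, the $\theta_h$ are drawn independently from one of
two distributions. One is supported on matrices of rank $r$ and the other on
matrices of rank $r+1$, and their moments agree up to order $2r+1$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aston, J., Pigoli, D. and Tavakoli, S. (2017). Tests for separability in
nonparametric covariance operators of random surfaces. \emph{Ann. Statist.} 45.

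Bagchi, P. and Dette, H. (2020). A test for separability in covariance operators
of random surfaces. \emph{Ann. Statist.} 48.

Bai, L., Dette, H. and Wu, W. (2025). A portmanteau test for multivariate
non-stationary functional time series with an increasing number of lags.
arXiv:2501.00118.

Bai, L., Dette, H. and Yuan, Z. (2026). Validating spatial-temporal separability
for stationary processes. arXiv:2603.26369.

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation
rates for testing convex hypotheses in $\R^d$. \emph{Electron. J. Stat.} 12.

Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional
independence of discrete distributions. arXiv:1711.11560.

Chen, Q. and Fang, Z. (2019). Improved inference on the rank of a matrix.
\emph{Quant. Econ.} 10.

Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued
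time series. \emph{J. Econometrics} 222.

Constantinou, P., Kokoszka, P. and Reimherr, M. (2017). Testing separability of
space-time functional processes. \emph{Biometrika} 104.

Constantinou, P., Kokoszka, P. and Reimherr, M. (2018). Testing separability of
functional time series. \emph{J. Time Series Anal.} 39.

Dette, H., Dierickx, G. and Kutta, T. (2022). Quantifying deviations from
separability in space-time functional processes. \emph{Bernoulli} 28.

Dette, H., Dierickx, G. and Kutta, T. (2025). Testing covariance separability for
continuous functional data. \emph{J. Time Series Anal.} 46.

H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data.
\emph{Ann. Statist.} 38.

Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing
Under Gaussian Models}. Springer.

Kokoszka, P., Rice, G. and Shang, H. L. (2017). Inference for the autocovariance of
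a functional time series under conditional heteroscedasticity.
\emph{J. Multivariate Anal.} 162.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm
of a regression function. \emph{Probab. Theory Related Fields} 113.

Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates.
\emph{Econometric Theory} 26.

Masak, T., Mayrhofer, M. and Radoji\v ci\'c, U. (2026). Testing covariance
separability in high dimensions. arXiv:2607.08388.

Masak, T., Sarkar, S. and Panaretos, V. (2023). Separable expansions for covariance
estimation via the partial inner product. \emph{Biometrika} 110.

Van Loan, C. and Pitsianis, N. (1993). Approximation with Kronecker products. In
\emph{Linear Algebra for Large Scale and Real-Time Applications}. Kluwer.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence.
\emph{Proc. Natl. Acad. Sci. USA} 102.
\par}

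\newpage
\centerline{\Large\bf Supporting Information}
\appendix
\section{Proofs of the results of Section~\ref{s:d}}
The statistics are invariant under shifts, so we assume $\E X_0=0$. Then
$\nu_4(X_0)\le\psi(0)\le\Psi$ by Jensen's inequality. The letter $c$ denotes
constants that depend only on $r$ and $\Psi$. In view of \eqref{e:HN}, we may
assume that $N$ is so large that $2H_N\le\sqrt N\le\ell$ and $\ell\ge N/(24m)$.

The first lemma uses the dependence measure of Wu (2005). For scalar inequalities
of this type, see Liu and Wu (2010).

\begin{lemma}\label{l:mom}
Let $\varepsilon_h=\ell^{-1/2}\sum_{i=1}^\ell(X_i\otimes X_{i+h}-C^{(h)})$ and
$\Gamma_{hk}=\E[\varepsilon_h\otimes\varepsilon_k]$. The following bounds hold on
$\cP(\psi)$.
\begin{itemize}
\item[(i)] $\nu_4(\sum_ia_iX_i)\le4\Psi(\sum_i\|a_i\|_{\rm op}^2)^{1/2}$ for any
finite family of bounded operators $a_i$ on $\HH$.
\item[(ii)] $\sum_{h\ge H}\|C^{(h)}\|^2\le4\Psi^2\psi(H)^2$.
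\item[(iii)] $\E\|\varepsilon_h\|^2\le c$, and
$\sum_{h,k<H}\|\Gamma_{hk}\|^2\le cH$ for $H\le\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
A superscript $\{j\}$ indicates that $u_j$ alone is replaced by an independent
copy. Put $\delta(k)=\nu_4(X_k-X_k^{\{0\}})$, which vanishes for $k<0$. By the
observation following Definition~\ref{d:class}, $\delta(k)\le2\psi(k)$, so
$\sum_k\delta(k)\le2\Psi$. Let $\cF_j=\sigma(u_j,u_{j-1},\dots)$ and
$\mathsf P_j=\E[\,\cdot\,|\cF_j]-\E[\,\cdot\,|\cF_{j-1}]$. For a square integrable
function $Q$ of the innovations, $\mathsf P_jQ=\E[Q-Q^{\{j\}}|\cF_j]$. In
particular, $\nu_4(\mathsf P_{i-k}X_i)\le\delta(k)$, and
$X_i=\sum_{k\ge0}\mathsf P_{i-k}X_i$.

(i) If $\E[y|x]=0$, $\nu_4(x)=a$ and $\nu_4(y)=b$, then expanding the norm gives
\[
\E\|x+y\|^4\le a^4+6a^2b^2+4ab^3+b^4\le(a^2+4b^2)^2 .
\]
For fixed $k$, the $a_i\mathsf P_{i-k}X_i$ are martingale differences. By
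induction, their sum has $\nu_4$ norm at most
$2\delta(k)(\sum_i\|a_i\|^2_{\rm op})^{1/2}$. Now sum over $k$.

(ii) Let $p_k=\nu_2(\mathsf P_{-k}X_0)\le\delta(k)$. Orthogonality of the
projections gives $\|C^{(h)}\|\le\sum_{k\ge0}p_kp_{k+h}$. Since $X_0^{[H]}$ is
centered and independent of $\cF_{-H}$,
\[
\sum_{k\ge H}p_k^2=\nu_2(\E[X_0|\cF_{-H}])^2\le\psi(H)^2 .
\]
The claim follows from Minkowski's inequality.

(iii) For centered $Q$, we have
$\E\|Q\|^2=\sum_j\E\|\mathsf P_jQ\|^2\le\sum_j\nu_2(Q-Q^{\{j\}})^2$. The numbers
$\omega_j=\sum_{i=1}^\ell\delta(i-j)$ satisfy $\sum_j\omega_j^2\le4\Psi^2\ell$.
For $Q=\sqrt\ell\,\varepsilon_h$, we have
$\nu_2(Q-Q^{\{j\}})\le\Psi(\omega_j+\omega_{j-h})$, which proves the first bound.

Next, let $Q=\sqrt\ell\sum_{h<H}\langle a_h,\varepsilon_h\rangle$, where
$\sum_h\|a_h\|^2=1$. View the $a_h$ as operators on $\HH$, and write $X'$ for
$X^{\{j\}}$. Then
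\[
Q-Q^{\{j\}}=\sum_{i=1}^\ell\Big\langle X_i-X_i',\sum_{h<H}a_hX_{i+h}\Big\rangle
+\sum_{k=1}^{2\ell}\Big\langle\sum_{\substack{h<H\\1\le k-h\le\ell}}a_h^*X'_{k-h},\,X_k-X_k'\Big\rangle .
\]
By (i), its $\nu_2$ norm is at most $4\Psi(2\omega_j+\omega_{j-\ell})$, so
$\E Q^2\le c\ell$. The covariance operator of $(\varepsilon_h)_{h<H}$ therefore has
operator norm at most $c$ and trace at most $cH$. Its squared Hilbert--Schmidt
norm, $\sum_{h,k}\|\Gamma_{hk}\|^2$, is at most their product.
\end{proof}

The second lemma holds for arbitrary real separable Hilbert spaces $\VV$ and $\WW$.

\begin{lemma}\label{l:alg}
Let $M,M'\in\VV\otimes\WW$.
\begin{itemize}
\item[(i)] Identity \eqref{e:ek} holds, and
$e_k(M)\le\prod_{j<k}d_j^2(M)\le k!\,e_k(M)$.
\item[(ii)] Let $\emptyset\ne I\subset\{1,\dots,m\}$. If the arguments of $D$
outside $I$ are set equal to $M$, the resulting linear operator on
$(\VV\otimes\WW)^{\otimes I}$ has operator norm at most $q(M)^{1/2}$.
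\item[(iii)] $q(M)\le q(M')(1+\|M-M'\|)^{2r}$.
\item[(iv)] $e_m(M)/q(M)\ge\phi(d_r^2(M))/m!$, where
$\phi(x)=x^{r+1}/(1+x)^r$ is increasing and convex on $[0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Insert the singular value decomposition into $D(M,\dots,M)$. Terms with a
repeated index vanish. The $k!$ orderings of $i_1<\dots<i_k$ give the same tensor,
of norm $\sigma_{i_1}\cdots\sigma_{i_k}/k!$, and different index sets give
orthogonal tensors. This proves \eqref{e:ek}. The first inequality holds because
$i_j\ge j$. For the second, write $k!\,e_k$ as a sum over ordered tuples of
distinct indices, and note that a sum of the $\sigma_i^2$ omitting $j$ indices is
at least $d_j^2$.

(ii) Antisymmetrization over all positions is unchanged if we first antisymmetrize
over the positions outside $I$. The squared operator norm is thus at most
$e_{m-|I|}(M)$, where $e_0=1$. Since $m-|I|\le r$, this is at most $q(M)$ by (i).

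(iii) The function $(1+d_j^2)^{1/2}$ is 1--Lipschitz and at least one.

(iv) The inequality follows from (i), since $d_j\ge d_r$ for $j<r$. Also,
$\phi'(0)=0$ and $\phi''(x)=r(r+1)x^{r-1}(1+x)^{-r-2}\ge0$.
\end{proof}

We now approximate the statistic. Put
\[
M_h=\sqrt\ell\,C^{(h)},\qquad \mu_H=\sum_{h<H}\frac{e_m(M_h)}{q(M_h)}.
\]

\begin{lemma}\label{l:main}
Let $P\in\cP(\psi)$. On an extension of the probability space, there is an event
$\Omega$ with $P(\Omega^c)\le cN^{-1/4}$ and the following property. For each
$1\le H\le\sqrt N$, there is a random variable $Z_H\ge0$, equal to zero if
$\mu_H=0$, such that
\begin{align}
\E[(\widehat T_H-Z_H)^2\mathbf 1_\Omega]&\le c\,(H+\mu_H\sqrt H+N^{-1/4}\mu_H^2),\label{e:var}\\
P(Z_H<y\mu_H)&\le cy^{1/r},\qquad y>0.\label{e:small}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: independent blocks.} Obtain $X_i^{(b)}$ from $X_i$ by replacing all
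$u_j$, $j\le n_b$, with independent copies, using different copies for different
$b$. Let
\[
\varepsilon_{bh}=\frac1{\sqrt\ell}\sum_{i=n_b+\ell+1}^{n_b+2\ell}
(X_i^{(b)}\otimes X^{(b)}_{i+h}-C^{(h)}),\qquad
R_{bh}=Y_{bh}-M_h-\varepsilon_{bh}.
\]
The vectors $(\varepsilon_{bh})_{h\le\ell}$, $1\le b\le4m$, are independent copies
of $(\varepsilon_h)_{h\le\ell}$. For $i>n_b+\ell$, we have
$\nu_4(X_i-X_i^{(b)})\le\psi(\ell)\le\Psi/\ell$. The replacement of innovations
therefore contributes at most $2\Psi^2\ell^{-1/2}$ to $\nu_2(R_{bh})$. Centering by
$\bar X$ contributes $\sqrt\ell$ times three tensor products of averages of at
least $\ell$ observations. By Lemma~\ref{l:mom}(i), each such average has $\nu_4$
norm at most $c\ell^{-1/2}$. Hence
\begin{equation}\label{e:R}
\E\|R_{bh}\|^2\le c/N .
\end{equation}
Put $\eta_h=\max_b\|R_{bh}\|$ and
$\Omega=\{\sum_{h<\sqrt N}\eta_h^2\le N^{-1/4}\}$. Markov's inequality gives
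$P(\Omega^c)\le cN^{-1/4}$.

\emph{Step 2: the weights.} Let
$w_h=q(M_h)/\max_{b>2m}q(M_h+\varepsilon_{bh})$. By Lemma~\ref{l:alg}(iii),
\[
\Big(1+\max_{b>2m}\|\varepsilon_{bh}\|\Big)^{-2r}\le w_h\le
\Big(1+\min_{b>2m}\|\varepsilon_{bh}\|\Big)^{2r}.
\]
The minimum is over $2r+2$ independent variables with bounded second moments, so
it exceeds $x$ with probability at most $cx^{-4r-4}$. Thus $\E w_h^2\le c$. The
lower bound shows that $\E w_h^{-1/r}\le c$. Define
\[
a_h=q(M_h)^{-1/2}D(M_h,\dots,M_h),\qquad Z_H=\sum_{h<H}w_h\|a_h\|^2 ,
\]
and note that $\sum_{h<H}\|a_h\|^2=\mu_H$. If $\mu_H>0$, Jensen's inequality gives
\[
(Z_H/\mu_H)^{-1/r}\le\mu_H^{-1}\sum_{h<H}\|a_h\|^2w_h^{-1/r},
\]
and \eqref{e:small} follows from Markov's inequality.

\emph{Step 3: the statistic without remainders.} Let
\[
\xi_h=q(M_h)^{-1/2}D(M_h+\varepsilon_{1h},\dots,M_h+\varepsilon_{mh})-a_h,
\]
and define $\xi'_h$ in the same way from blocks $m+1,\dots,2m$. Deleting the
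$R_{bh}$ from \eqref{e:T} leaves
\[
T_H=\sum_{h<H}w_h\langle a_h+\xi_h,a_h+\xi_h'\rangle ,
\]
where the sequences $(w_h)$, $(\xi_h)$ and $(\xi_h')$ are independent. By
multilinearity and Lemma~\ref{l:alg}(ii),
\[
\xi_h=\sum_{\emptyset\ne I\subset\{1,\dots,m\}}
\mathcal D_{hI}\Big(\bigotimes_{b\in I}\varepsilon_{bh}\Big),
\]
with deterministic contractions $\mathcal D_{hI}$. Terms with different sets $I$
are uncorrelated, even at different lags, because some centered block occurs in
only one of them. Hence $\Lambda_{hk}=\E[\xi_h\otimes\xi_k]$ satisfies
\begin{equation}\label{e:Lam}
\|\Lambda_{hk}\|\le\sum_{I\ne\emptyset}\|\Gamma_{hk}\|^{|I|}\le c\|\Gamma_{hk}\| .
\end{equation}
Here we used $\|\Gamma_{hk}\|\le\nu_2(\varepsilon_h)\nu_2(\varepsilon_k)\le c$.
Since $\E w_hw_k\le c$, Lemma~\ref{l:mom}(iii) yields
\begin{align*}
\E\Big(\sum_{h<H}w_h\langle\xi_h,\xi_h'\rangle\Big)^2
&\le c\sum_{h,k<H}\|\Lambda_{hk}\|^2\le cH,\\
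\E\Big(\sum_{h<H}w_h\langle a_h,\xi_h\rangle\Big)^2
&\le c\sum_{h,k<H}\|a_h\|\|a_k\|\|\Lambda_{hk}\|\le c\mu_H\sqrt H .
\end{align*}
The second bound also holds for $\xi'_h$. Therefore
$\E(T_H-Z_H)^2\le c(H+\mu_H\sqrt H)$.

\emph{Step 4: the remainders.} Let $\hat w_h,\hat\xi_h,\hat\xi_h'$ be defined with
$Y_{bh}$ in place of $M_h+\varepsilon_{bh}$. Put
$G_h=\prod_{b\le m}(1+\|\varepsilon_{bh}\|)$, and let $G_h'$ be the same product
over $m<b\le2m$. By independence, $\E G_h^2\le c$. On $\Omega$ we have
$\eta_h\le1$, so parts (ii) and (iii) of Lemma~\ref{l:alg} give
$\|\xi_h\|\le G_h$, $|\hat w_h-w_h|\le c\eta_hw_h$ and
\begin{equation}\label{e:pert}
\|\hat\xi_h-\xi_h\|\le\prod_{b\le m}(1+\|\varepsilon_{bh}\|+\eta_h)-G_h
\le c\eta_hG_h .
\end{equation}
The primed quantities obey the same bounds. By the Cauchy--Schwarz inequality, on
$\Omega$,
\[
(\widehat T_H-T_H)^2\le cN^{-1/4}\sum_{h<H}w_h^2(\|a_h\|+G_h)^2(\|a_h\|+G_h')^2 .
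\]
The three factors of each summand are independent. The sum thus has expectation at
most $c\sum_h(1+\|a_h\|^4)\le c(H+\mu_H^2)$, which completes the proof of
\eqref{e:var}.
\end{proof}

\paragraph{Proof of Theorem~\ref{t:up}}
Under $H_0$, $\mu_H=0$. By Lemma~\ref{l:main},
\begin{equation}\label{e:size}
P(\{\widehat T_H>z\sqrt H\}\cap\Omega)\le c/z^2,
\end{equation}
which gives the first assertion for $z\ge1$ and $N_0$ large enough.

We next show that there are $\kappa_1$ and $N_0$, depending only on
$r,\Psi,\alpha$, such that for $N\ge N_0$, all $z\ge1$ and all $H\le\sqrt N$,
\begin{equation}\label{e:pow}
\mu_H\ge\kappa_1z\sqrt H\quad\Longrightarrow\quad
P(\widehat T_H\le z\sqrt H)\le\alpha .
\end{equation}
Choose $y\in(0,1)$ so that the bound in \eqref{e:small} is at most $\alpha/2$, and
let $\kappa_1\ge2/y$. If $Z_H\ge y\mu_H$ and $\widehat T_H\le z\sqrt H$, then
$|\widehat T_H-Z_H|\ge y\mu_H/2$. By \eqref{e:var} and the bound on $P(\Omega^c)$,
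this has probability at most $cy^{-2}(\kappa_1^{-1}+N^{-1/4})$. This is below
$\alpha/2$ for large $\kappa_1$ and $N_0$, proving \eqref{e:pow}.

It remains to bound $\mu_H$ from below. If $H<L$, then $H=H_N$, and
Lemma~\ref{l:mom}(ii) shows that the omitted lags contribute at most
$4\Psi^2\rho_N^2$ to $\Delta^2_{r,L}$. Thus, for $x\ge1$, the condition
\begin{equation}\label{e:cond}
\Delta_{r,L}^2\ge(24mx+4\Psi^2)H^\gamma/N
\end{equation}
implies $\sum_{h<H}d_r^2(M_h)\ge xH^\gamma$. Lemma~\ref{l:alg}(iv), Jensen's
inequality and the identity $m(\gamma-1)=-1/2$ then give
\[
m!\,\mu_H\ge H\phi(xH^{\gamma-1})\ge\frac{x^{r+1}}{(1+x)^r}\sqrt H
\ge2^{-r}x\sqrt H .
\]
Take $x=2^rm!\,\kappa_1z$ and apply \eqref{e:pow}. \qed

\medskip
The assertion of Remark~\ref{r:weak} also follows from \eqref{e:pow}, since for
$r=1$ Lemma~\ref{l:alg}(i) gives $e_2(M)/q(M)\ge\frac14d_1^2(M)\min(1,\|M\|^2)$.

\paragraph{Proof of Corollary~\ref{c:ad}}
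The event $\Omega$ does not depend on $H$. Summing \eqref{e:size}, with
$z=\log N$, over the $O(\log N)$ values of $H$ bounds the size by
$c/\log N+cN^{-1/4}$. For the power, take $H=\min(L,2^j)$ with $H_N\le2^j<2H_N$.
Either $H=L$ or $\psi(H)^2\le H^\gamma/N$, so the argument following
\eqref{e:cond} applies with $z=\log N$. It remains to note that
$H^\gamma/N\le2\rho_N^2$. \qed

\paragraph{Proof of Theorem~\ref{t:low}}
Since $\psi(1)>0$, we have $H=\min(L,H_N)\ge2$ for large $N$. Use the panels
\eqref{e:lf} with $p=\lceil\sqrt m\,\rceil\le S$ and $K=\lfloor H/2\rfloor\ge H/3$.
We consider parameters satisfying
\[
\|\theta_h\|\le\zeta,\qquad\text{where}\quad \zeta^2=\kappa K^{\gamma-1}/N,
\]
and $\kappa\in(0,1/4]$ will be chosen at the end. Note that $K\zeta^2\le1/2$.

\emph{Step 1: membership in $\cP(\psi)$.} Take $u_n=(U_{n0},\dots,U_{nm})$. Since
$2K-1<H_N$, the definition of $H_N$ gives
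$K\zeta^2\le(2K-1)^\gamma/N<\psi(2K-1)^2$. The quantity
$\nu_2(X_0-X_0^{[k]})^2$ equals $2\tau^2p(m+1)$ for $k=0$. It is at most
$2\tau^2K\zeta^2\le2\tau^2\psi(k)^2$ for $1\le k<2K$, and it vanishes for
$k\ge2K$. Centered Gaussian elements satisfy $\nu_4\le3^{1/4}\nu_2$. All these
panels thus belong to $\cP(\psi)$ for some $\tau>0$ depending only on $m$ and
$\psi(0)$.

\emph{Step 2: the priors.} For small $c_0>0$, the polynomial
$\prod_{j=0}^r(x-j)+(-1)^mc_0$ has $m$ real roots close to $0,1,\dots,r$. Their
product is $c_0$, so all are positive. Their elementary symmetric functions of
orders $1,\dots,r$ are those of $0,1,\dots,r$. Taking square roots of both sets of
numbers and rescaling by a common factor, we obtain unit vectors
$\lambda^0,\lambda^1\in\R^m$. One coordinate of $\lambda^0$ is zero, and all
coordinates of $\lambda^1$ are positive.

Under the prior $\pi_i$, $i=0,1$, let the $\theta_h$ be independent copies of
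$\zeta O\diag(\lambda^i)O'$, where $O,O'$ are independent Haar distributed
orthogonal matrices. Let $g$ be a polynomial of degree at most $2m-1=2r+1$ on
$\R^{m\times m}$. Then $\E g(O\diag(\lambda)O')$ is a polynomial in $\lambda$ that
is invariant under permutations and sign changes. It is therefore a symmetric
polynomial of degree at most $r$ in the $\lambda_j^2$, and so a function of their
first $r$ elementary symmetric functions. Consequently, all moments of $\theta_h$
up to order $2m-1$ agree under the two priors. By \eqref{e:lfC},
$\Delta_{r,\infty}=0$ on the support of $\pi_0$. On the support of $\pi_1$,
\begin{equation}\label{e:far}
\Delta_{r,L}^2=\tau^4K\zeta^2\min_j(\lambda^1_j)^2
\ge\tfrac13\tau^4\kappa\min_j(\lambda_j^1)^2\,\rho_N^2 .
\end{equation}

It now suffices to show that the two mixture laws of the data are at total
variation distance at most $\alpha$. We may enlarge the data to
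$(\mathbf U,\mathbf V)$, where $\mathbf U=(U_{nj})_{n\le N,\,j\ge1}$ and
$\mathbf V=(V_1,\dots,V_N)$. The law of $\mathbf U$ does not depend on $\theta$.
Given $\mathbf U$,
\[
\mathbf V\sim N\big(\mathbf G\theta,\ I_N\otimes(I_p-B_\theta)\big),
\]
where the column of $\mathbf G$ that multiplies $\theta_h(i,j)$ is
$(F_iU_{n-h,j})_{1\le n\le N}$.

\emph{Step 3: removing $\theta$ from the covariance.} As $B_\theta$ is quadratic in
$\theta$, it has the same mean $\bar B$ under both priors. It is a sum of $K$
independent matrices of norm at most $\zeta^2$, so
\begin{equation}\label{e:B}
\E_{\pi_i}\|B_\theta-\bar B\|^2\le K/N^2 .
\end{equation}
The eigenvalues of $I_p-B_\theta$ and $I_p-\bar B$ lie in $[1/2,1]$. The
Kullback--Leibler divergence between the above normal law and the one with
$\bar B$ in place of $B_\theta$ is thus at most $cN\|B_\theta-\bar B\|^2$. By
Pinsker's inequality, this replacement changes each mixture by at most
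$c\sqrt{K/N}$ in total variation. We make it from now on.

\emph{Step 4: reduction to independent lags.} An entry of $\mathbf G^T\mathbf G$
has the form
\[
\sum_{n=1}^NU_{n-h,j}^TF_i^TF_{i'}U_{n-h',j'} .
\]
Its mean is $N$ on the diagonal and zero elsewhere. Its summands are iid if
$(h,j)=(h',j')$. Otherwise each is bilinear in a pair of distinct $U$'s, and the
pair changes with $n$. In both cases the summands are uncorrelated and have bounded
variance. Hence $\E\|\mathbf G^T\mathbf G-NI\|^2\le cK^2N$, and
$\|\mathbf G\|_{\rm op}^2\le2N$ outside an event of probability at most $cK^2/N$.

When this bound holds, the matrix
$I_N\otimes(I_p-\bar B)-\mathbf G\mathbf G^T/(4N)$ is nonnegative definite. Let
$\mathbf Z\sim N(2\sqrt N\theta,I)$ be independent of $\mathbf U$. Adding
conditionally independent normal noise with that covariance to
$\mathbf G\mathbf Z/(2\sqrt N)$ reproduces the conditional law of $\mathbf V$, and
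this operation does not involve $\theta$. The distance between the mixtures is
therefore at most $cK^2/N$ plus the distance between the two laws of $\mathbf Z$.
These laws are $Q_0^{\otimes K}$ and $Q_1^{\otimes K}$, where $Q_i$ is the mixture
of $N(\vartheta,I)$ over $\vartheta=2\sqrt N\theta_K$ under $\pi_i$.

\emph{Step 5: comparison of $Q_0$ and $Q_1$.} We have
$\|\vartheta\|^2\le4\kappa K^{-1/(2m)}\le1$. The density of $Q_i$ with respect to
the standard normal law $\Phi$ is
$g_i(x)=\E_{\pi_i}\exp(\langle x,\vartheta\rangle-\|\vartheta\|^2/2)$. Since
$\E_{\pi_0}\vartheta=0$, Jensen's inequality gives $g_0\ge e^{-1/2}$. The inner
product in $L^2(\Phi)$ of two such exponentials is
$e^{\langle\vartheta,\vartheta'\rangle}$. Expanding it in a power series and using
Step 2,
\[
\chi^2(Q_1,Q_0)\le e^{1/2}\int(g_1-g_0)^2d\Phi
=e^{1/2}\sum_{k\ge2m}
\frac{\|\E_{\pi_1}\vartheta^{\otimes k}-\E_{\pi_0}\vartheta^{\otimes k}\|^2}{k!}
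\le\frac{c\kappa^{2m}}K .
\]
Thus $\chi^2(Q_1^{\otimes K},Q_0^{\otimes K})\le\exp(c\kappa^{2m})-1$.

Altogether, the distance between the original mixtures is at most
\[
c\sqrt{K/N}+cK^2/N+\{\exp(c\kappa^{2m})-1\}^{1/2}.
\]
By \eqref{e:HN}, this is below $\alpha$ for small $\kappa$ and large $N$. The
$\pi_1$--average of $\E_\theta\varphi$ then exceeds its $\pi_0$--average by at most
$\alpha$. Together with \eqref{e:far}, this gives the required $P_0$ and $P_1$.
\qed

\paragraph{Proof of Theorem~\ref{t:common}}
\emph{Upper bound.} Take $r=1$ in Lemma~\ref{l:alg}. Write
$\mathbf Y_b=\mathbf M+\boldsymbol\varepsilon_b+\mathbf R_b$, stacking the terms of
Step 1 in the proof of Lemma~\ref{l:main} and multiplying them by $H^{-1/4}$. All
$O_P$ bounds below are uniform, with constants depending only on $\Psi$. By
Lemma~\ref{l:mom}(iii) and \eqref{e:R}, the covariance operator of
$\boldsymbol\varepsilon_b$ has Hilbert--Schmidt norm at most $c$, and
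\[
\|\boldsymbol\varepsilon_b\|=O_P(H^{1/4}),\qquad
\|\mathbf R_b\|=O_P(H^{1/4}N^{-1/2}).
\]
It follows that
$\langle\mathbf Y_5,\mathbf Y_6\rangle=\|\mathbf M\|^2+O_P(1+\|\mathbf M\|)$. Let
$\hat q\ge1$ be the denominator of $\widehat T^*_H$, and let
$q=1+\|\mathbf M\|^2$. Then both $q/\hat q$ and $\hat q/q$ are $O_P(1)$.

Define $a,\xi,\xi',\hat\xi,\hat\xi'$ as in the proof of Lemma~\ref{l:main}, but
from the stacked elements. The argument for \eqref{e:Lam} shows that the covariance
operator of $\xi$ has Hilbert--Schmidt norm at most $c$. Thus
$\langle\xi,\xi'\rangle=O_P(1)$ and $\langle a,\xi\rangle=O_P(\|a\|)$. Moreover,
$\|\xi\|=O_P(H^{1/2})$. The first inequality in \eqref{e:pert} gives
$\|\hat\xi-\xi\|=O_P(H^{1/2}N^{-1/2})$, which is $O_P(H^{-1/2})$ because
$H\le\sqrt N$. The primed quantities obey the same bounds, so
\[
\widehat T_H^*=\frac q{\hat q}\,\langle a+\hat\xi,a+\hat\xi'\rangle
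=\frac q{\hat q}\,\big\{\|a\|^2+O_P(1+\|a\|)\big\}.
\]
Under the null hypothesis $a=0$, so $\widehat T_H^*=O_P(1)$, which determines $z$.
In general, Lemmas~\ref{l:alg}(iv) and \ref{l:mom}(ii) give
\[
\|a\|^2\ge\tfrac12\phi(d_1^2(\mathbf M)),\qquad
d_1^2(\mathbf M)\ge\ell H^{-1/2}\{(\Delta_L^*)^2-4\Psi^2\rho_N^2\}.
\]
Since $\rho_N^2=H^{1/2}/N$, the norm $\|a\|$ exceeds any given constant when
$\Delta_L^*\ge c^*\rho_N$ and $c^*$ is large. This proves the bound on the power.

\emph{Lower bound.} Repeat the proof of Theorem~\ref{t:low} with $m=1$,
$\gamma=1/2$, $p=2$ and
$F_1=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. In Step 2, let
$\pi_0$ be the point mass at $\theta=0$, for which $\Delta^*_\infty=0$. Under
$\pi_1$, let the $\theta_h$ be independent and equal to $\pm\zeta$ with equal
probabilities. The moments agree up to order $2m-1=1$. In Step 3, take $\bar B=0$.
Then \eqref{e:B} holds because $\|B_\theta\|^2\le K^2\zeta^4\le K/N^2$. Steps 1, 4
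and 5 are unchanged.

To bound $\Delta_L^*$ from below under $\pi_1$, retain only the lags $0$ and
$K,\dots,2K-1$. By \eqref{e:lfC} and the orthogonality of $I_2$ and $F_1^T$, the
stacked element has singular values $2\tau^2$ and $\tau^2\sqrt K\zeta\le2\tau^2$.
Hence $(\Delta_L^*)^2\ge\tau^4K\zeta^2\ge\frac13\tau^4\kappa\rho_N^2$.

For a common temporal factor, the proof of the upper bound is identical. In the
lower bound, one uses the orthogonality of $v_0\otimes v_0+v_1\otimes v_1$ and
$v_1\otimes v_0$ instead. \qed

\end{document}
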